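# Ovals, Lenses, and an Arccosine Law for Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li and Liang regularize three-layer ReLU networks with the norm $\|W\|_{2,4}$, and remark that any exponent $r>2$ would serve their proof. Does the exponent affect what the network can fit? How far can width substitute for norm?

We answer both questions in the distribution-free, dimension-free setting. Up to boundary behavior, their quadratic pseudo network fits an activation at bounded cost exactly when the activation is analytic in the oval $2|z^2+r-1|>r(1+|z|^2)$. For the best possible random gates, the oval is replaced by the lens of half-angle $\arccos(2/r)$.

Varying $r$ gives the exact trade-off between width and norm for optimal isotropic random features. Let $\theta$ be the half-angle of the largest lens in which the activation is analytic. At accuracy $\varepsilon$, the boundary of the attainable widths $\varepsilon^{-\mu}$ and norm-based sample bounds $\varepsilon^{-\nu}$, $\nu\ge2$, is given by
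$$\tau\nu+(1-\tau)\mu\ \ge\ \tfrac{2}{\theta}\arccos\tau\qquad\text{for all }\tau\in[0,1].$$
The same law holds for tanh networks of any fixed depth and size.

## 1 Introduction

A wide random network can imitate a small target network after a slight change of its weights. Allen-Zhu, Li and Liang [1] built a distribution-free learning theory on this fact. The activation $\phi$ of the target enters their theory through one lemma, which writes $\phi(\langle w^*,x\rangle)$ as a weighted average of random ReLU gates. The lemma produces two complexity measures, one for the number of samples and one for the width.

Their three-layer learner also penalizes $\|W\|_{2,4}$, in order to spread the weights over the neurons. For the activations they treat, any exponent $r>2$ works equally well. But those activations are analytic in the unit disc, and a kernel already fits them with bounded norm. This leaves a question:

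*which activations does the exponent $r$ make affordable?*

A smaller $r$ lets the network rely on rare neurons that happen to point toward $w^*$. Such neurons reduce the norm, but only a very wide network contains them. The two complexity measures should therefore be linked:

*what is the best possible exchange rate between width and norm?*

### 1.1 What Does the Exponent Buy?

Spaces of random feature expansions with $L^p$ coefficients, $1<p<2$, were studied by Celentano, Misiakiewicz and Montanari [3] and by Chen, Long and Wu [4]. These works show that functions of bounded norm in such spaces can be learned efficiently. He and Tian [8] compare related spaces with Sobolev spaces in fixed dimension. To our knowledge, it was not known which single neurons have bounded norm as the dimension grows.

**Our Result.** The answer depends on the complex singularities of $\phi$. For the pseudo network of [1], they must avoid an explicit quartic oval (Theorem 1). For arbitrary random gates, they must avoid a lens. If they enter the lens, we find the exact rate at which the cost blows up (Theorem 2).

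For example, the threshold for $\tanh(Lz)$ is
$$L=\frac{\pi}{2}\sqrt{\frac{r+2}{r-2}}.$$
Gaussian ReLU gates attain it, and no other random gates exceed it.

### 1.2 How Far Can Width Replace Norm?

Suppose $m$ bounded features fit the target to accuracy $\varepsilon$ with output weights of $\ell_1$ norm $B$. Then the standard bound for agnostic learning is $O(N\log m)$ samples, where $N=B^2/\varepsilon^2$.

For sigmoids of slope $L$, Shalev-Shwartz, Shamir and Sridharan [13] give a kernel method with $\exp(O(L\log(L/\varepsilon)))$ time and samples. They also give a search procedure with $\widetilde O(L^2/\varepsilon^2)$ samples and $\exp(\widetilde O(L^2/\varepsilon^2))$ time. The kernel approach extends to networks [7, 18]. Lower bounds for kernels and random features appear in [5, 10, 17]. These results do not determine the joint behavior of $m$ and $B$.

**Our Result.** Theorem 3 determines the whole trade-off curve, including the constants in the exponents. For the activation $\tanh(8z)$ from the experiments of [1], the limiting exponents are as follows.

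| | width $m$ | sample bound $N$ |
|---|---|---|
| best kernel, sampled by Monte Carlo | $\varepsilon^{-8.10}$ | $\varepsilon^{-8.10}$ |
| best features at that width | $\varepsilon^{-8.10}$ | $\varepsilon^{-2.94}$ |
| narrowest model of bounded norm | $\varepsilon^{-9.02}$ | $\varepsilon^{-2}$ |

**Other Related Works.** Bai and Lee [2] adapt the randomization of [1] to two layers and improve the dependence on dimension for polynomial targets. Our gains are in the accuracy.

The lens comes from complex hypercontractivity, due to Weissler [16] and Ivanisvili and Nazarov [9]. Eskenazis and Ivanisvili [6] combine it with conformal maps to prove polynomial inequalities. Pisier [11] uses a related two-constants argument for semigroups. Our upper bound uses Jacobi series [15] and a spectral formula for the amortized cost of powers, in the spirit of Strassen [14].

### 1.3 Roadmap

Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 discusses their scope. Section 6 presents the main lemmas. Appendices A–C contain all proofs.

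## 2 Notations

Inputs $x$ and target directions $w^*$ are unit vectors in $\mathbb R^d$. Activations $\phi:[-1,1]\to\mathbb R$ are continuous. We call $\phi$ *analytic* if it is holomorphic near $[-1,1]$. Constants $C$ never depend on $d$ or $\varepsilon$.

For a matrix with rows $w_j$, let $\|W\|_{2,r}=(\sum_j\|w_j\|^r)^{1/r}$. For a list $h=(h_1,\dots,h_m)$, let $\|h\|_s=(\frac1m\sum_j\|h_j\|^s)^{1/s}$.

A parameter $\tau\in[0,1)$ determines the conjugate exponents $p=\frac2{1+\tau}$ and $q=\frac2{1-\tau}$. When $r\in(2,\infty]$ is given, we take $\tau=2/r$. Hölder's inequality gives
$$\|h\|_p\le\|h\|_1^\tau\|h\|_2^{1-\tau},\qquad \|g\|_q\le\|g\|_\infty^\tau\|g\|_2^{1-\tau}.\tag{2.1}$$

**Function complexity.** For $\psi\in(0,\pi/2]$, define the lens
$$\Lambda_\psi=\Big\{z:\Big|\arg\frac{1+z}{1-z}\Big|<\psi\Big\}=\Big\{z:|z\pm i\cot\psi|<\frac1{\sin\psi}\text{ for both signs}\Big\}.$$
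It is convex, has vertices $\pm1$, and reaches height $\tan(\psi/2)$. The lens $\Lambda_{\pi/2}$ is the unit disc.

The *angle* $\theta(\phi)$ is the supremum of those $\psi\le\pi/2$ for which $\phi$ extends holomorphically from $(-1,1)$ to $\Lambda_\psi$. It is positive when $\phi$ is analytic.

**Example 2.1.** If the measure $\mathfrak C_{\mathfrak s}(\phi,1)$ of [1] is finite, then $\theta(\phi)=\pi/2$. For $L>\pi/2$, the activation $\tanh(Lz)$ has angle $2\arctan\frac{\pi}{2L}$.

## 3 Result for the Three-Layer Pseudo Network

**Learner network.** Both hidden layers have $m$ ReLU neurons. Their initial weights and biases are i.i.d. $\mathcal N(0,1/m)$, and the output weights $a_i$ are i.i.d. $\mathcal N(0,1)$. The diagonal 0/1 matrices $D_{w,x}$ and $D_{v,x}$ record which neurons of the two layers are active at initialization.

The pseudo network of [1, Section 6.2] is
$$G(x;W,V)=a^\top D_{v,x}VD_{w,x}W\bar x,\qquad \bar x=(x,1)/\sqrt2 .$$
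In [1] the constant coordinate is part of $x$. We append it, so that $\langle w^*,x\rangle$ ranges over all of $[-1,1]$, as in their Lemma 6.3.

**Cost.** After optimizing over the rescalings $(W/c,cV)$, the regularizer $\lambda_v\|V\|_F^2+\lambda_w\|W\|_{2,r}^r$ is an increasing function of
$$\mathrm{cost}_r(W,V)=m^{1-1/r}\|V\|_F\|W\|_{2,r}.$$
For $r=4$, this is the numerator of the main term in the generalization bound [1, Lemma 6.12].

We say $\phi$ has *bounded $r$-cost* if some $B<\infty$ has the following property. For every $d$, $w^*$, input distribution $\mathcal D$ and $\varepsilon>0$, with probability tending to one as $m\to\infty$, there exist $W,V$ with
$$\mathrm{cost}_r(W,V)\le B,\qquad \|G-\phi(\langle w^*,\cdot\rangle)\|_{L^2(\mathcal D)}\le\varepsilon .$$

### 3.1 Main Theorem

**Theorem 1** (oval). *Let $2<r<\infty$ and*
$$\Omega_r=\{z\in\mathbb C:\ 2|z^2+r-1|>r(1+|z|^2)\}.$$

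*(a) If $\phi$ is holomorphic near $\overline{\Omega_r}$, then it has bounded $r$-cost.*

*(b) If $\phi$ has bounded $r$-cost, then it extends holomorphically from $(-1,1)$ to $\Omega_r$.*

The boundary of $\Omega_r$ meets the imaginary axis at $\pm i\sqrt{(r-2)/(r+2)}$. This gives the threshold in Section 1.1.

### 3.2 Our Interpretations

**The original regularizer already goes beyond kernels.** For $\pi/2<L<\sqrt3\,\pi/2$, the activation $\tanh(Lz)$ has bounded 4-cost, so $N=O(\varepsilon^{-2})$. By Theorem 2 below, the corresponding exponent for the best bounded kernel is larger than 2. It approaches 3 at the upper end of this range.

**Every analytic activation has a suitable exponent.** As $r\downarrow2$, the ovals shrink to $[-1,1]$. For $\tanh(8z)$, the critical exponent is $r\approx2.16$.

## 4 Result for Arbitrary Random Features

### 4.1 Learner Models

A *gate model* in dimension $d$ is a random list of maps $g_1,\dots,g_m$ from the sphere to the unit ball of a real Hilbert space. Its width and joint law are arbitrary. It computes
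$$f_h(x)=\frac1m\sum_{j=1}^m\langle h_j,g_j(x)\rangle .$$
Bounded kernels are the case $m=1$. Up to a constant factor, the pseudo network is also a gate model, with $\|h\|_p$ in the role of $\mathrm{cost}_r$ (see (B.2)).

A model *fits $\phi$ to accuracy $\varepsilon$ with $\|h\|_s\le B$* if, for every $w^*$ and $\mathcal D$, with probability at least $2/3$ some such $h$ satisfies
$$\|f_h-\phi(\langle w^*,\cdot\rangle)\|_{L^2(\mathcal D)}\le\varepsilon .$$
The model may depend on $\phi$, $d$ and $\varepsilon$, but not on $w^*$ or $\mathcal D$. Let $\mathfrak C^*_{r,\varepsilon}(\phi)$ be the infimum of those $B$ for which, in every dimension, some gate model fits $\phi$ with $\|h\|_p\le B$.

A *random feature model* is a gate model whose $g_j$ are real-valued, i.i.d., and rotation invariant in law. We call $(\nu,\mu)$ *achievable* if, for every $d$ and $\varepsilon\in(0,1)$, some random feature model fits $\phi$ with
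$$m\le C\varepsilon^{-\mu},\qquad \|h\|_1\le C\varepsilon^{1-\nu/2}.$$
The second condition says $N=O(\varepsilon^{-\nu})$. In particular, $\nu=2$ means bounded norm.

### 4.2 Main Theorems

**Theorem 2** (lens). *Let $2<r\le\infty$, $\psi=\arccos(2/r)$ and $\theta=\theta(\phi)$.*

*(a) If $\sup_\varepsilon\mathfrak C^*_{r,\varepsilon}(\phi)<\infty$, then $\theta\ge\psi$.*

*(b) If $\phi$ is analytic and $\theta>\psi$, then $\sup_\varepsilon\mathfrak C^*_{r,\varepsilon}(\phi)<\infty$.*

*(c) If $\phi$ is analytic and $\theta<\psi$, then*
$$\limsup_{\varepsilon\to0}\frac{\log\mathfrak C^*_{r,\varepsilon}(\phi)}{\log(1/\varepsilon)}=\frac\psi\theta-1 .$$

**Theorem 3** (arccosine law). *Let $\phi$ be analytic with $\theta=\theta(\phi)<\pi/2$, and let $\nu\ge2$. If $(\nu,\mu)$ is achievable, then*
$$\tau\nu+(1-\tau)\mu\ \ge\ \frac2\theta\arccos\tau\qquad\text{for all }\tau\in[0,1].\tag{4.1}$$
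*If all these inequalities are strict, then $(\nu,\mu)$ is achievable.*

The law extends to deeper targets. Fix $\ell,k\ge1$ and $L>\pi/2$. Consider tanh networks with $\ell$ hidden layers and arbitrary biases, such that:

- the first layer has at most $k$ neurons, with weight vectors of Euclidean norm at most $L$;
- each later hidden neuron has incoming $\ell_1$ norm at most $L$;
- the output weights have $\ell_1$ norm at most 1.

Achievability for this class means that one model fits each member.

**Corollary 4** (any depth). *Theorem 3 holds for this class with $\theta=2\arctan a_\ell$, where $a_1=\frac\pi{2L}$ and $a_{j+1}=\frac1L\arctan a_j$.*

### 4.3 Our Contributions

**The exponent $r$ parametrizes the trade-off.** The extreme lines in (4.1) are tangents. Touching at $\tau=2/r=\cos\psi$ gives
$$\nu=\frac2\theta\Big(\psi-\tan\frac\psi2\Big),\qquad \mu=\frac2\theta(\psi+\cot\psi).$$
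The frontier follows this curve as long as $\nu\ge2$.

**Part of the gain over kernels needs no extra width.** The least width exponent is $\pi/\theta$. By Theorem 2 with $r=\infty$, this is also the exponent of $N$ for the best kernel. Any width exponent above $\pi/\theta$ already permits
$$\nu=\max\{2,(\pi-2)/\theta\}.$$
So the sample exponent is multiplied by the universal factor $1-2/\pi\approx0.36$, unless it reaches 2 first.

**Gaussian ReLU gates have the best threshold for sigmoids, but not in general.** The oval and the lens meet the imaginary axis at the same points. Elsewhere they differ: $0.9+0.2i$ lies in $\Omega_4$ but outside $\overline{\Lambda_{\pi/3}}$. Hence $1/((z-0.9)^2+0.04)$ has bounded 4-cost for suitable gates, but not for the pseudo network.

## 5 Conclusion and Discussion

The exponent in the regularizer of [1] determines a domain of analyticity, and the family of these domains determines the exchange rate between width and norm.

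Our theorems concern representation, which is the step of [1] where the activation enters. We do not analyze SGD on the real network. The lower bounds apply to width and norm, and so to the norm-based bound $N$. They are not information-theoretic sample lower bounds.

The weights in Theorem 1 are explicit, whereas the optimal features in Theorems 2 and 3 come from an existence argument. It would be useful to find a simple initialization that attains the arccosine law. The boundary cases of the three theorems also remain open.

## 6 Main Lemmas

### 6.1 Existence for ReLU Gates

Let $\gamma$ be the standard Gaussian law on $\mathbb R^2$, and let $\mathsf N$ be the normal distribution function. Put $n_t=(t,1)$.

For a first-layer neuron, let $y\sim\gamma$ consist of its weight along $w^*$ and its bias, both multiplied by $\sqrt m$. If $\langle w^*,x\rangle=t$, then given $y$ the neuron is active with probability
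$$\Gamma_t(y)=\mathsf N\big(n_t^\top y/\sqrt{1-t^2}\big).$$
At $t=\pm1$ this is read as an indicator. The formula is also holomorphic in $t$ on the unit disc.

**Lemma 6.1** (indicator to function, sharp form). *Let $2<r<\infty$.*

*(a) If $\phi$ is holomorphic near $\overline{\Omega_r}$, then some $h\in L^p(\gamma)$ satisfies $\phi(t)=\mathbb E[h\Gamma_t]$ on $[-1,1]$.*

*(b) The norm $\|\Gamma_z\|_{L^q(\gamma)}$ is locally bounded for $z\in\Omega_r$.*

For (a), we take $h$ to be built from Gaussian densities with complex covariance. This produces a pole at any prescribed point outside the closed oval.

### 6.2 Lower Bounds

We test a model on noisy copies of $w^*$ and then let the noise parameter be complex.

**Lemma 6.2** (network to polynomial). *Let $\tau\in[0,1)$ and $\varepsilon\in(0,1)$. In each case below, there is a polynomial $F$ with $\int_{-1}^1|F-\phi|\le5\varepsilon$ that obeys the stated bound on $\Lambda_{\arccos\tau}$.*

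*(a) If in every dimension a gate model fits $\phi$ with $\|h\|_p\le B$, then $|F|\le2B$.*

*(b) If in every dimension a random feature model of width at most $m$ fits $\phi$ with $\|h\|_1\le B$, then $|F|\le C+CB^\tau(\varepsilon\sqrt m)^{1-\tau}$.*

**Lemma 6.3** (continuation). *Let $\kappa\ge1$ and $\psi\in(0,\pi/2]$. Suppose that for all small $\varepsilon$ some polynomial satisfies $\int_{-1}^1|F-\phi|\le5\varepsilon$ and $\sup_{\Lambda_\psi}|F|\le C\varepsilon^{1-\kappa}$. Then $\theta(\phi)\ge\psi/\kappa$.*

### 6.3 Existence for Optimal Features

Let $(X_i,Y_i)_{i\ge1}$ be independent pairs of standard Gaussians with correlation $t$, and let $s$ be an independent random seed. A *scheme* is a pair of complex square-integrable functions $h(s,X)$ and $g(s,Y)$, each reading finitely many coordinates for each seed. It *represents*
$$F_{h,g}(t)=\mathbb E[h(s,X)g(s,Y)].$$
It is *bounded* if $|g|\le1$. In a $k$-variable scheme, the pairs fall into $k$ groups with correlations $t_1,\dots,t_k$.

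Let $\mathcal W$ be the Wiener algebra of power series with absolutely summable coefficients. For fixed $K>1$ and $n\ge0$, put
$$\|F\|_{(n)}=\inf\big\{\max(\|h\|_1,K^{-n}\|h\|_2):\ (h,g)\text{ is a bounded scheme for }F\big\}.$$
The norm $\|h\|_1$ will control the output weights, and $\|h\|_2$ will control the width. The next lemma controls both for the same scheme.

**Lemma 6.4** (cost of powers). *For every $P\in\mathcal W$,*
$$\lim_{n\to\infty}\|P^n\|_{(n)}^{1/n}\ \le\ \sup_{\tau\in[0,1)}K^{-(1-\tau)}\sup_{\Lambda_{\arccos\tau}}|P| .$$

Expanding the target in powers of one suitable $P$ gives the following.

**Lemma 6.5** (decomposition). *Let $0<\theta_0<\theta_1<\pi/2$, and let $\mathcal U\supset\overline{\Lambda_{\theta_1}}$ be open. Suppose $0<\nu<\mu$ satisfy (4.1) with $\theta_0$ in place of $\theta$. For each $k$ there are $R>1$ and $C$ with the following property.*

*Every holomorphic $F$ on $\mathcal U^k$ with $|F|\le1$ can be written as $\sum_{l\ge0}F_l$ on $[-1,1]^k$. Here $|F_l|\le C(2R)^{-l}$, and $F_l$ has a bounded scheme $(h_l,g_l)$ with*
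$$\|h_l\|_1\le C2^{-l}R^{l(\nu/2-1)},\qquad \|h_l\|_2\le C2^{-l}R^{l(\mu/2-1)} .$$
*The functions $g_l$ do not depend on $F$.*

# Appendix: Complete Proofs

## A Technical Preliminaries

On $\{\pm1\}^d$, let $T_z$ multiply the Walsh character $\chi_S$ by $z^{|S|}$.

**Fact A.1** (Weissler [16]; Ivanisvili–Nazarov [9]). *Let $1<q<\infty$. Then $T_z$ is a contraction on complex $L^q(\{\pm1\}^d)$ whenever, for both signs,*
$$\Big|z\pm i\frac{|q-2|}{2\sqrt{q-1}}\Big|\le\frac{q}{2\sqrt{q-1}} .$$

For $q=2/(1-\tau)$, this region is $\overline{\Lambda_{\arccos\tau}}$. The contraction extends to Hilbert-valued functions: pair the function with a standard complex Gaussian vector and average the $q$-th powers.

We use three elementary properties of schemes.

- **Wiener bound.** Expanding in Hermite polynomials and applying Cauchy–Schwarz gives $\|F_{h,g}\|_{\mathcal W}\le\|h\|_2\|g\|_2$. This also bounds $|F_{h,g}(z)|$ for $|z|\le1$.
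- **Products.** Independent schemes can be multiplied. Their represented functions multiply, and so do their $L^s$ norms.
- **Mixtures.** Choose scheme $i$ with probability $\lambda_i$ and use $(h_i/\lambda_i,g_i)$. This represents $\sum_iF_{h_i,g_i}$, and $\|h\|_s\le\sup_i\|h_i\|_s/\lambda_i$ for every $s\ge1$.

It follows that each $\|\cdot\|_{(n)}$ is countably subadditive, and that $\|FF'\|_{(n+n')}\le\|F\|_{(n)}\|F'\|_{(n')}$.

**Lemma A.2.** *For $F\in\mathcal W$, we have $K^{-n}\|F\|_{\mathcal W}\le\|F\|_{(n)}\le\|F\|_{(0)}\le3\|F\|_{\mathcal W}$.*

*Proof.* Only the last inequality needs proof. We use the Gaussian identity behind the little Grothendieck theorem.

Fix $j\ge0$ and take $M$ disjoint blocks of $j$ pairs. Let $A_i$ be the product of the $X$'s in block $i$, and $A_i'$ the product of the $Y$'s. Draw $Z\sim\mathcal N(0,I_M)$ from the seed and set
$$h=\sqrt{\pi/(2M)}\,\langle Z,A\rangle,\qquad g=\operatorname{sign}\langle Z,A'\rangle .$$
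Then $\|h\|_2=\sqrt{\pi/2}$, and averaging over $Z$ gives
$$\mathbb E\big[hg\,\|A'\|/\sqrt M\big]=\mathbb E\langle A,A'\rangle/M=t^j .$$
Since $\|A'\|/\sqrt M\to1$ in $L^2$, the Wiener bound gives $\|F_{h,g}-t^j\|_{\mathcal W}\le\frac12$ for large $M$.

By mixing over $j$, every $F$ lies within $\frac12\|F\|_{\mathcal W}$ of some $F'$ with $\|F'\|_{(0)}\le\sqrt{\pi/2}\,\|F\|_{\mathcal W}$. Iterating on the remainder gives the constant $2\sqrt{\pi/2}<3$. ∎

## B Proofs for the Pseudo Network

### B.1 Lemma 6.1: Indicator to Function

Since $2/q=1-2/r$, the inequality defining $\Omega_r$ is equivalent to
$$\Delta(z):=\big|1-z^2+\tfrac q2(1+z^2)\big|^2-\tfrac{q^2}4(1+|z|^2)^2>0 .\tag{B.1}$$
On each ray from the origin, $\Delta$ is a strictly concave quadratic in $|z|^2$. It is positive at $0$ and nonpositive at $|z|=1$. Thus $\Omega_r$ is a star-shaped subset of the unit disc, and $\Delta<0$ outside its closure. Direct substitution shows $(-1,1)\subset\Omega_r$.

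**Part (a).** Call a function *represented* if it equals $\mathbb E[h\Gamma_t]$ on $[-1,1]$ for some complex $h\in L^p(\gamma)$.

Let $\mathcal S$ be the set of complex symmetric $2\times2$ matrices with $\|S-\frac q2I\|_{\rm op}<\frac q2$. It is open, convex, and contains $I$. Its defining inequality is $S^*S\prec\frac q2(S+S^*)$. Hence $\operatorname{Re}S\succ0$ and $\operatorname{Re}S^{-1}\succ I/q$. Put
$$\gamma_S(y)=\frac{\exp(-\frac12y^\top S^{-1}y)}{2\pi\sqrt{\det S}},\qquad Q_S(t)=1-t^2+n_t^\top Sn_t ,$$
with the square root continued from $S=I$.

We have $p\operatorname{Re}S^{-1}-(p-1)I\succ0$. So every partial derivative of $\gamma_S$, divided by $\gamma_I$, lies in $L^p(\gamma)$ and depends continuously on $S$. Also $\operatorname{Re}Q_S>0$ on $[-1,1]$.

For real $S\in\mathcal S$ and $\delta\in\mathbb R^2$,
$$\int\gamma_S(y-\delta)\Gamma_t(y)\,dy=\mathsf N\big(n_t^\top\delta/\sqrt{Q_S(t)}\big).$$
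Differentiating three times at $\delta=0$ gives
$$\sqrt{2\pi}\int\partial_1^j\partial_2^{3-j}\gamma_S(y)\,\Gamma_t(y)\,dy=t^jQ_S(t)^{-3/2},\qquad j=0,1 .$$
Both sides are holomorphic in $S$, so this holds throughout $\mathcal S$.

Let $S_u=(1-u^2)S+u^2I\in\mathcal S$. Since $Q_I\equiv2$,
$$\int_0^1Q_{S_u}^{-3/2}\,du=\int_0^1\big((1-u^2)Q_S+2u^2\big)^{-3/2}du=\frac1{\sqrt2\,Q_S}.$$
Therefore $1/Q_S$ and $t/Q_S$ are represented.

For $\zeta\notin\overline{\Omega_r}$, choose
$$S=\frac q2I-\frac{Q_{qI/2}(\zeta)}{(1+|\zeta|^2)^2}\,\overline{n_\zeta}\,\overline{n_\zeta}^{\top}.$$
Then $Q_S(\zeta)=0$, and $\Delta(\zeta)<0$ says exactly that $S\in\mathcal S$. Write $Q_S(t)=(\zeta-t)\ell(t)$ with $\deg\ell\le1$. It follows that $1/(\zeta-t)=\ell(t)/Q_S(t)$ is represented, by a function $h_\zeta\in L^p$ that is continuous in $\zeta$.

Cauchy's formula on a slight dilate of $\partial\Omega_r$ now represents $\phi$. Taking the real part makes $h$ real.

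**Part (b).** For $\operatorname{Re}\omega\le0$, the formula $\mathsf N(\omega)=(2\pi)^{-1/2}\int_0^\infty e^{-(\omega-s)^2/2}ds$ gives $|\mathsf N(\omega)|\le e^{-\operatorname{Re}(\omega^2)/2}$. By symmetry, $|\mathsf N(\omega)|\le1+e^{-\operatorname{Re}(\omega^2)/2}$ for all $\omega$. So it suffices to show that
$$M_z=I+q\operatorname{Re}\frac{n_zn_z^\top}{1-z^2}$$
is positive definite on $\Omega_r$. Expanding the determinant,
$$|1-z^2|^2\det M_z=|1-z^2|^2+q(1-|z|^4)-q^2(\operatorname{Im}z)^2=\Delta(z).$$
This is positive on the connected set $\Omega_r$, and $M_0\succ0$. ∎

### B.2 Theorem 1: Oval

Let $\chi_j(x)$ be the $j$-th first-layer gate, and let $v_j$ be the $j$-th column of $V$. Put
$$U(x)=m^{-1/2}(D_{v,x}a)\otimes\bar x,\qquad h_j=m^{3/2}v_j\otimes w_j .$$
Since $\frac1p=\frac12+\frac1r$, Hölder's inequality gives
$$G(x)=\frac1m\sum_j\langle h_j,\chi_j(x)U(x)\rangle,\qquad \|h\|_p\le\mathrm{cost}_r(W,V).\tag{B.2}$$
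Any list of rank-one $h_j$ can be realized with equality, by taking $\|v_j\|\propto\|h_j\|^{p/2}$ and $\|w_j\|\propto\|h_j\|^{p/r}$.

**Part (a).** Take $h$ from Lemma 6.1(a). Truncate it to a bounded function, changing it by at most $\varepsilon/2$ in $L^1(\gamma)$. Let $y_j$ be the vector $y$ of neuron $j$, and set
$$E=2\sqrt2\,m^{-1/2}a\otimes e_{d+1},\qquad h_j=h(y_j)E .$$
Then
$$G(x)=\Big(\frac1m\sum_jh(y_j)\chi_j(x)\Big)\Big(\frac2m\sum_ia_i^2[D_{v,x}]_{ii}\Big).$$
The first factor is bounded, has mean within $\varepsilon/2$ of the target, and has variance $O(1/m)$. Given the first layer, the second-layer gates are independent fair bits. So the second factor has mean 1 and variance $O(1/m)$.

Both estimates are uniform in $x$, so Markov's inequality gives the required accuracy. The cost converges in probability to $2\sqrt2\|h\|_p$, and truncation does not increase this number.

**Part (b).** By the law of large numbers in each layer, $\langle U(x),U(x')\rangle$ converges in probability to $\kappa(\langle x,x'\rangle)$. Here $\kappa$ is continuous, independent of $d$, and positive definite on every sphere. By Schoenberg's theorem [12], such a function has the form $\kappa(t)=\sum_i\kappa_it^i$ with $\kappa_i\ge0$ and $\sum_i\kappa_i<\infty$. Let $e(z)=(\sqrt{\kappa_i}z^i)_i\in\ell^2$.

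Fix finitely many $t_k\in(-1,1)$ and $c_k\in\mathbb R$. Take orthonormal vectors $e_{kl}\perp w^*$, and let $\mathcal D$ be uniform on the points
$$x_{kl}=t_kw^*+\sqrt{1-t_k^2}\,e_{kl},\qquad l=1,\dots,n .$$
By (B.2), any network of cost at most $B$ satisfies
$$\Big|\sum_{k,l}\frac{c_k}nG(x_{kl})\Big|\le B\Big(\frac1m\sum_j\Big\|\sum_{k,l}\frac{c_k}n\chi_j(x_{kl})U(x_{kl})\Big\|^q\Big)^{1/q}.$$
Letting $m\to\infty$ and then $\varepsilon\to0$ gives $|\sum_kc_k\phi(t_k)|\le B(\mathbb EZ_n^{q/2})^{1/q}$, where
$$Z_n=\frac1{n^2}\sum_{k,l,k',l'}c_kc_{k'}\,\chi_1(x_{kl})\chi_1(x_{k'l'})\,\kappa(\langle x_{kl},x_{k'l'}\rangle).$$

Given $y_1$, these gates are independent with means $\Gamma_{t_k}(y_1)$. Distinct points have inner product $t_kt_{k'}$. So as $n\to\infty$, bounded convergence gives
$$\Big|\sum_kc_k\phi(t_k)\Big|\le B\,\Big\|\sum_kc_k\Gamma_{t_k}e(t_k)\Big\|_{L^q(\gamma;\ell^2)} .$$

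By Hahn–Banach, some $H\in L^p(\gamma;\ell^2)$ satisfies $\phi(t)=\mathbb E[\Gamma_t\,H^\top e(t)]$ on $(-1,1)$. The integrand is holomorphic in $t$. By Lemma 6.1(b), its $L^1$ norm is locally bounded on $\Omega_r$. Hence the expectation is holomorphic there. ∎

## C Proofs for Arbitrary Random Features

### C.1 Lemma 6.2: Network to Polynomial

Identify the cube with $\{\pm d^{-1/2}\}^d$. For a vertex $w$, let $\mathcal D_{w,t}$ flip each coordinate independently with probability $(1-t)/2$. We test the target direction $w$ on
$$\mathcal D_w=\tfrac12\mathcal D_{w,0}+\tfrac14\int_{-1}^1\mathcal D_{w,t}\,dt .$$
Call $w$ *good* if a fit exists. With probability at least $1/3$, at least half of the vertices are good. Fix such a realization of the gates.

For good $w$, let $f_w$ be a fit, with coefficients $h(w)$. For the other vertices put $h(w)=0$. Define the polynomial
$$F(z)=\mathbb E_w\big[(T_zf_w)(w)\mid w\text{ good}\big].$$
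For real $t$, the value $(T_tf_w)(w)$ is the mean of $f_w$ under $\mathcal D_{w,t}$. The mean of the target under this law is the $d$-th Bernstein polynomial of $\phi$, which converges uniformly to $\phi$. Hence $\int|F-\phi|\le4\varepsilon+o(1)\le5\varepsilon$ for large $d$.

**Part (a).** On the lens, Hölder's inequality and Fact A.1 give
$$|F(z)|\le2\big(\mathbb E_w\|h(w)\|_p^p\big)^{1/p}\Big(\frac1m\sum_j\|T_zg_j\|_q^q\Big)^{1/q}\le2B .$$

**Part (b).** We may assume the width equals $m$. Write $c_j(w)=h_j(w)/m$. Let a tilde denote removal of the Walsh coefficients at $\emptyset$ and $[d]$. All norms below use the uniform measure on the cube.

By invariance under sign changes, $\mathbb E[\hat g_j(S)\hat g_j(S')]=0$ for $S\ne S'$. By invariance under permutations, $\lambda_S=\mathbb E\hat g_j(S)^2$ depends only on $|S|$. Since $\sum_S\lambda_S\le1$, independence gives, for $j\ne j'$,
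$$\mathbb E\langle\tilde g_j,\tilde g_{j'}\rangle^2=\sum_{0<|S|<d}\lambda_S^2\le1/d .$$
For large $d$, we may therefore choose the realization so that also $|\langle\tilde g_j,\tilde g_{j'}\rangle|\le\varepsilon^2/B^2$ for all $j\ne j'$.

The law $\mathcal D_{w,0}$ is uniform, and under it the target tends to $\phi(0)$ in $L^2$. So for good $w$ and large $d$,
$$\|\tilde f_w\|_2\le\|f_w-\phi(0)\|_2\le2\varepsilon .$$
Expanding $\|\tilde f_w\|_2^2$ gives $\sum_jc_j(w)^2\|\tilde g_j\|_2^2\le5\varepsilon^2$.

The two removed coefficients contribute at most $2(|\phi(0)|+2)$ to $|F(z)|$. By Fact A.1 and (2.1), the rest contributes at most
$$2\sum_j\|c_j\|_p\|\tilde g_j\|_q\le2\Big(\sum_j\|c_j\|_1\|\tilde g_j\|_\infty\Big)^\tau\Big(\sum_j\|c_j\|_2\|\tilde g_j\|_2\Big)^{1-\tau}\le2(3B)^\tau(\varepsilon\sqrt{5m})^{1-\tau}.\qquad∎$$

### C.2 Lemma 6.3: Continuation

The map $s\mapsto\tanh(s/2)$ sends the strip $|\operatorname{Im}s|<\psi$ conformally onto $\Lambda_\psi$. Let $F_n$ be the polynomial for $\varepsilon=2^{-n}$, and put
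$$G_n(s)=\frac{(F_{n+1}-F_n)(\tanh(s/2))}{2\cosh^2(s/2)},\qquad I_n(v)=\int_{\mathbb R}|G_n(u+iv)|\,du .$$
Then $I_n(0)\le C2^{-n}$ and $I_n(\pm\psi)\le C2^{n(\kappa-1)}$.

Apply the three-lines theorem to $s\mapsto\int G_n(s+u)b(u)\,du$ for arbitrary $|b|\le1$. This gives
$$I_n(v)\le C2^{-n(1-\kappa|v|/\psi)}.$$
So $\sum_nG_n$ converges in $L^1$ on every closed substrip of $|\operatorname{Im}s|<\psi/\kappa$. By the mean value property, it converges locally uniformly. Thus $F_n$ has a holomorphic limit on $\Lambda_{\psi/\kappa}$, and this limit equals $\phi$ on $(-1,1)$. ∎

### C.3 Lemma 6.4: Cost of Powers

**Step 1: A Banach algebra.** Let $\mathcal A$ consist of the formal series $\sum_nF_ny^n$ with $F_n\in\mathcal W$ and finite norm $\sum_n\|F_n\|_{(n)}$. By Appendix A, it is a commutative unital Banach algebra.

The characters of $\mathcal W$ are evaluations on the closed unit disc. So every character of $\mathcal A$ has the form $Fy^n\mapsto F(z)\eta^n$ with $|z|,|\eta|\le1$. Characters have norm one, so
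$$|F(z)|\,|\eta|^n\le\|F\|_{(n)} .\tag{C.1}$$
By Gelfand's spectral radius formula applied to $Py$, the limit in the lemma is the maximum of $|P(z)\eta|$ over characters. It therefore suffices to prove:

*If $\tau\in(0,1)$ and $|\eta|\ge K^{-(1-\tau)}$, then $z\in\overline{\Lambda_{\arccos\tau}}$.*

Indeed, characters with $|\eta|\le1/K$ are covered by the term $\tau=0$. For the others, take the largest admissible $\tau$, or let $\tau\to1$ if $|\eta|=1$.

Fix such $z,\eta,\tau$. For a bounded scheme with $h\ne0$, apply (C.1) with $n=\lceil\log_K(\|h\|_2/\|h\|_1)\rceil$. This gives
$$|F_{h,g}(z)|\le K\|h\|_1^\tau\|h\|_2^{1-\tau}.\tag{C.2}$$

**Step 2: Bundling rare features.** Suppose $|h|,|g|\le1$, and let $\rho=\Pr[h\ne0]$ and $\rho'=\Pr[g\ne0]$ be positive. We claim
$$|F_{h,g}(z)|\le C\log(e/\rho)\,\rho^{1/p}\rho'^{1/q}.\tag{C.3}$$
If $\rho\ge\rho'$, the Wiener bound $\sqrt{\rho\rho'}$ already suffices.

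Otherwise take $M=\lfloor1/\rho'\rfloor$ independent copies of the scheme, and draw independent signs $\sigma_i$ from the seed. The scheme $H=\sum_i\sigma_ih_i$, $G=\sum_i\sigma_ig_i$ represents $MF_{h,g}$. It satisfies
$$\|H\|_1\le M\rho\le1,\qquad \|H\|_2\le\sqrt{M\rho}.$$
The variable $|G|$ is at most a binomial variable of mean at most one. Hence $\mathbb Ee^{|G|}\le e^{e-1}$, and $\|G\mathbb 1_{|G|>T}\|_2\le Ce^{-T/4}$.

Take $T=4\log(e/\rho)$. Apply (C.2) to the part of $G$ with $|G|\le T$, and the Wiener bound to the rest:
$$M|F_{h,g}(z)|\le KT(M\rho)^{1/p}+C\rho\le CT(M\rho)^{1/p}.$$
Since $M\ge1/(2\rho')$, this proves (C.3).

**Step 3: Testing on exponentials.** For $\alpha,\beta\in\mathbb C$, the scheme
$$h=e^{\alpha X_1-\alpha^2/2},\qquad g=e^{\beta Y_1-\beta^2/2}$$
represents $e^{\alpha\beta t}$. For $j\in\mathbb Z$, let $h_j=h\mathbb 1_{X_1\in[j,j+1)}$, and define $g_j$ likewise. Let $\rho_j$ be the Gaussian measure of $[j,j+1)$. Then
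$$\|h_j\|_\infty\rho_j^{1/p}\le e^{|\alpha|}\|h_j\|_p,\qquad \|h_j\|_p^p=\|h\|_p^p\,\Pr\big[\mathcal N(p\operatorname{Re}\alpha,1)\in[j,j+1)\big].$$
The same relations hold for $g,\beta,q$. Also $\log(e/\rho_j)\le C(1+j^2)$.

The double series $\sum_{j,j'}F_{h_j,g_{j'}}$ converges in $\mathcal W$. Summing (C.3) over its terms gives
$$|e^{\alpha\beta z}|\le C(1+|\alpha|^2)\,e^{|\alpha|+|\beta|}\,\|h\|_p\|g\|_q .$$
Scale $\alpha$ and $\beta$ by a large real factor and compare the quadratic terms of the logarithms:
$$2\operatorname{Re}(\alpha\beta z)\le(p-1)(\operatorname{Re}\alpha)^2+(\operatorname{Im}\alpha)^2+(q-1)(\operatorname{Re}\beta)^2+(\operatorname{Im}\beta)^2 .$$

Put $\psi=\arccos\tau$ and $b=\tan(\psi/2)$, so that $p-1=b^2$ and $q-1=b^{-2}$. Choosing $\alpha=e^{i\omega/2}$ and $\beta=\pm ib\alpha$ gives
$$\operatorname{Re}(\pm ie^{i\omega}z)\le b\cos^2\tfrac\omega2+b^{-1}\sin^2\tfrac\omega2=\frac1{\sin\psi}-\cot\psi\cos\omega .$$
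As $\omega$ is arbitrary, $|\cot\psi\pm iz|\le1/\sin\psi$. That is, $z\in\overline{\Lambda_\psi}$. ∎

### C.4 Lemma 6.5: Decomposition

Choose $\rho<1$ with $\rho^{-1}\overline{\Lambda_{\theta_1}}\subset\mathcal U$. Choose $\xi$ so large that $\sinh(\xi\theta_1)\ge8R$, where $R=e^{\xi\theta_0}$. Define
$$P(z)=\cos\Big(\xi\log\frac{1+\rho z}{1-\rho z}\Big).$$
This function is bounded and holomorphic on $|z|<1/\rho$, so it belongs to $\mathcal W$. From $\sinh|v|\le|\cos(u+iv)|\le e^{|v|}$ we get:

- $|P|\le1$ on $[-1,1]$;
- $|P|\le e^{\xi\psi}$ on $\Lambda_\psi$, because $\rho\Lambda_\psi\subset\Lambda_\psi$;
- $|P|\ge8R$ on the contour $\mathcal C=\rho^{-1}\partial\Lambda_{\theta_1}$, except at its two vertices.

**Powers of $P$.** Take $K=R^{(\mu-\nu)/2}$. The assumption on $(\nu,\mu)$ says that $K^{-(1-\tau)}e^{\xi\arccos\tau}\le R^{\nu/2}$ for all $\tau$. By Lemmas 6.4 and A.2, each $t^jP(t)^n$ has a bounded scheme with
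$$\|h\|_1\le C2^nR^{n\nu/2},\qquad \|h\|_2\le C2^nR^{n\mu/2},\tag{C.4}$$
where $C$ does not depend on $j$ or $n$.

**Expansion.** For $\zeta\in\mathcal C$ other than a vertex, and $t\in[-1,1]$,
$$\frac1{\zeta-t}=\frac{P(\zeta)-P(t)}{\zeta-t}\sum_{n\ge0}\frac{P(t)^n}{P(\zeta)^{n+1}} .$$
The first factor is holomorphic on $|t|<1/\rho$. Fix $1<r_1<r_2<1/\rho$. Each $\zeta$ is at distance at least $(r_2-r_1)/2$ from one of the circles $|t|=r_1$, $|t|=r_2$. Cauchy's estimate on that circle bounds the $j$-th Taylor coefficient of the first factor by $Cr_1^{-j}$, uniformly in $\zeta$.

Cauchy's formula on $\mathcal C^k$ now gives
$$F(t)=\sum_{\mathbf n,\mathbf j\in\mathbb N^k}c_{\mathbf n,\mathbf j}\prod_{i=1}^kt_i^{j_i}P(t_i)^{n_i},\qquad |c_{\mathbf n,\mathbf j}|\le C(8R)^{-|\mathbf n|}r_1^{-|\mathbf j|}.$$
Let $F_l$ collect the terms with $|\mathbf n|=l$. There are at most $(l+1)^k\le C2^l$ such $\mathbf n$, which gives the bound on $|F_l|$.

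Represent each term by a product of the schemes (C.4), and absorb $c_{\mathbf n,\mathbf j}$ into $h$. Mix the terms with probabilities proportional to $r_1^{-|\mathbf j|}$, which do not depend on $F$. The result satisfies
$$\|h_l\|_1\le C\,2^l(8R)^{-l}\,2^lR^{l\nu/2}=C2^{-l}R^{l(\nu/2-1)} .$$
The same calculation bounds $\|h_l\|_2$. ∎

### C.5 Final Theorems

**From schemes to features.** In Lemma 6.5, keep the terms with $l\le l_*=\lceil\log_R(C/\varepsilon)\rceil$, so that the omitted tail is at most $\varepsilon/2$. Mix them with probabilities proportional to $2^{-l}$. One more mixture, using $\operatorname{Re}(hg)=\operatorname{Re}h\operatorname{Re}g-\operatorname{Im}h\operatorname{Im}g$, makes the scheme real. We obtain
$$\|h\|_s\le4\max_{l\le l_*}2^l\|h_l\|_s,\qquad 1\le s\le2 .\tag{C.5}$$

Realize each Gaussian pair as $X_i=\langle w_i,w^*\rangle$ and $Y_i=\langle w_i,x\rangle$, with independent $w_i\sim\mathcal N(0,I_d)$. With several variables, use for $w^*$ the target direction of the pair's group. Then $g$ becomes a bounded, rotation-invariant random feature that does not depend on the target.

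Averaging $m$ independent copies of $hg$ gives variance at most $\|h\|_2^2/m$ at every $x$. By Markov's inequality, width $m=\lceil C\|h\|_2^2/\varepsilon^2\rceil$ fits the target to accuracy $\varepsilon$, with empirical $s$-norm at most $C\|h\|_s$.

If $\phi$ is analytic and $\theta_1<\theta(\phi)$, then $\phi$ is holomorphic and bounded near $\overline{\Lambda_{\theta_1}}$. So the construction applies to $\phi$ for every $\theta_0<\theta(\phi)$.

*Proof of Theorem 2.* Suppose $\mathfrak C^*_{r,\varepsilon}\le C\varepsilon^{1-\kappa}$ for some $\kappa\ge1$. Lemmas 6.2(a) and 6.3 give $\theta\ge\psi/\kappa$. This proves (a) and the lower bound in (c).

For the upper bounds, fix $\theta_0<\theta$. Let $\tau\nu+(1-\tau)\mu$ be the tangent at $\tau=2/r$ to the concave function $\frac2{\theta_0}\arccos\tau$. Then $0<\nu<\mu$. Lemma 6.5 and (2.1) give
$$\|h_l\|_p\le C2^{-l}R^{l(\psi/\theta_0-1)} .$$
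By (C.5), $\mathfrak C^*_{r,\varepsilon}\le C\max\{1,\varepsilon^{1-\psi/\theta_0}\}$. Take $\theta_0=\psi$ for (b), and let $\theta_0\uparrow\theta$ for (c). ∎

*Proof of Theorem 3.* Suppose $(\nu,\mu)$ is achievable. For every $\tau\in[0,1)$, Lemmas 6.2(b) and 6.3 give
$$\theta\cdot\max\Big\{1,\frac{\tau\nu+(1-\tau)\mu}2\Big\}\ge\arccos\tau .$$
At $\tau=0$ this forces $\mu>2$, because $\theta<\pi/2$. Since also $\nu\ge2$, the maximum is always attained by its second entry. This proves (4.1), the case $\tau=1$ being trivial.

Conversely, suppose (4.1) is strict. If $\nu\ge\mu$, decrease $\nu$ to a point of $(\pi/\theta,\mu)$, which preserves strictness. By compactness, (4.1) also holds for some $\theta_0<\theta$. Lemma 6.5 and (C.5) give
$$\|h\|_1\le C\varepsilon^{1-\nu/2},\qquad \|h\|_2\le C\varepsilon^{1-\mu/2}.$$
So width $C\varepsilon^{-\mu}$ suffices. ∎

*Proof of Corollary 4.* Write each target as $F(t_1,\dots,t_k)$, where $t_i=\langle w_i^*,x\rangle$ for unit vectors $w_i^*$. For $|v|<\pi/2$,
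$$|\operatorname{Im}\tanh(u+iv)|=\frac{|\sin2v|}{\cosh2u+\cos2v}\le\tan|v| .$$
Fix $a<a_\ell$. By induction over the layers, $F$ is holomorphic on $\{\max_i|\operatorname{Im}t_i|<a\}$ and bounded there, uniformly over the class. Hence Lemma 6.5 applies for every $\theta_1<2\arctan a_\ell$. Achievability follows as in Theorem 3.

The class also contains the width-one chain obtained by composing $t\mapsto\tanh(Lt)$ with itself $\ell$ times. This function blows up as $t\to ia_\ell$ along the imaginary axis, so its angle is exactly $2\arctan a_\ell$. Theorem 3 applied to it gives necessity. ∎

## References

[1] Z. Allen-Zhu, Y. Li, Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. NeurIPS 2019. arXiv:1811.04918.

[2] Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR 2020.

[3] M. Celentano, T. Misiakiewicz, A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996.

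[4] H. Chen, J. Long, L. Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642.

[5] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT 2014.

[6] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields, 2020.

[7] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT 2017.

[8] J. He, Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795.

[9] P. Ivanisvili, F. Nazarov. On Weissler's conjecture on the Hamming cube I. IMRN, 2022. arXiv:1907.11359.

[10] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT 2020.

[11] G. Pisier. A remark on hypercontractive semigroups and operator ideals. arXiv:0708.3423.

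[12] I. J. Schoenberg. Positive definite functions on spheres. Duke Math. J., 1942.

[13] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the zero-one loss. COLT 2010. arXiv:1005.3681.

[14] V. Strassen. The asymptotic spectrum of tensors. J. Reine Angew. Math., 1988.

[15] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain.* AMS, 1935.

[16] F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. J. Funct. Anal., 1979.

[17] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS 2019.

[18] Y. Zhang, J. D. Lee, M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML 2016.
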